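# Context-Dependent Kernels Approximate Soft Graph Matching on Every Finite Group

Claude

*Autonomous unpublished manuscript*

**Abstract**—Matching scores that respect the geometry of objects are usually expensive and need not be positive definite. We ask how much accuracy is lost when such a score is replaced by a kernel. Objects are feature maps on a common canvas of $n$ sites, which may be a periodic grid of any dimension or any finite connected weighted Cayley graph. Features are compared by an $\ell_1$-embeddable distance. The matching cost adds a fidelity term to a context term and is minimized over soft (doubly stochastic) alignments.

We construct a context-dependent kernel that is positive definite, invariant and independent of any database. For all pairs of objects, its squared distance is within a factor $O(\log^5(nR))$ of the matching cost, where $R$ bounds the range of the weights and feature distances. A randomized version, with the same guarantee for any fixed pair with probability 0.9, processes each object in nearly linear time on grids. We also show that every positive semi-definite kernel must lose a factor $\Omega(\log n)$ on the planar periodic grid, for a suitable feature set.

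**Index Terms**—Context-Dependent Kernels, Graph Matching, Positive Definiteness, Metric Embeddings, Object Recognition.

## 1 INTRODUCTION

A kernel between objects should be positive definite (PD), invariant and cheap to evaluate. It should also place two objects close together exactly when their parts can be aligned without breaking many neighborhood relations. Two families of local kernels address these requirements from opposite sides.

The first family uses an optimal matching score as the similarity. Examples are the "max" kernel [2], the optimal assignment kernel, and the graph-matching kernel of [3], which aligns two grids of features. These scores come with no PD guarantee, and counterexamples are known [4].

The second family is PD by construction. The pyramid match kernel [5] builds on embeddings of the earth mover distance [6], [7] (see [8] for high dimensions). It approximates an optimal assignment of features, but ignores relations between them. The context-dependent kernel (CDK) of Sahbi, Audibert and Keriven [1] includes these relations through a recursion in which two points are similar when their neighbors are. Jiu and Sahbi [9] give explicit feature maps for a variant on grids. Neither work bounds the resulting distance between objects by the cost of their best alignment.

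Polylogarithmic bounds of this kind are known for edit distances with moves on strings [10] and on trees [11]. Beyond these cases, local statistics determine bounded-degree planar graphs up to an additive error $\epsilon n$ [12]. Tree statistics define the same topology as a relaxed matching distance between dense graphs [13]. We know of no published kernel with a polylogarithmic multiplicative guarantee for two-dimensional grids.

### 1.1 Motivation

The authors of [1] postulate that kernels improve with the quality of the underlying alignment. We therefore ask whether a PD kernel can be nearly as faithful as the best alignment itself.

For strings, cutting out a block has constant cost, so it suffices to test blocks for equality. In an image, moving an $r\times r$ block costs about $r$, while changing $r^2$ scattered features may cost $r^2$. Counting the disagreements between two windows confuses these cases. Testing windows for equality confuses one disagreement with many.

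What is needed is a similarity that charges a region of disagreement by its boundary. We show that the exponential recursion of [1] does this when its context weights are ratios of boundary sizes.

### 1.2 Contribution

The canvas $\Gamma$, the soft matching cost $A$, the number $q$ of symbols per feature and the parameter $L=\log_2(2nR)$ are defined in Section 2.1. For a kernel $\mathcal K$, write
$$\Delta_{\mathcal K}(X,Y)=\mathcal K(X,X)+\mathcal K(Y,Y)-2\mathcal K(X,Y).$$

**Theorem 1.** *In the setting of Section 2.1 there is a kernel $\mathcal K$, depending only on the canvas, the context weights and the feature distance, with the following properties.*

1. *It is invariant under translation of either argument. Its Gram matrix is positive definite on any set of objects no two of which are translates.*
2. *For all objects $X,Y$, with an absolute implied constant,*
$$A(X,Y)\le\Delta_{\mathcal K}(X,Y)\le O(L^5)\,A(X,Y).\tag{1}$$
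3. *A randomized version is invariant and positive semi-definite for every draw, and satisfies (1) for any fixed pair with probability at least 0.9. Once it is drawn, each object is processed separately using $O(qL)$ convolutions on $\Gamma$. For abelian $\Gamma$ this takes $O(qnL^2)$ arithmetic operations. A kernel value then takes $O(nL)$ operations.*

The bound (1) involves no dimension, degree or growth rate. Some loss is unavoidable.

**Theorem 2.** *Let $\Gamma=(\mathbb Z/\ell)^2$, with $\ell$ a large power of two and with the two unit offsets of weight 1. There is a feature set with $q=R=2$ for which every positive semi-definite kernel satisfying $A\le\Delta_{\mathcal K}\le TA$ has $T=\Omega(\log n)$.*

The central step is Proposition 1: up to a polylogarithmic factor, matching with context reduces to a single linear assignment whose costs are given by a CDK. The tools around this step are borrowed:

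- hierarchical decompositions [14], [15];
- the comparison of percolation on a tree with its conductance [16];
- histograms of randomly sampled patterns [8], [17];
- correlated rounding [18] and Fourier analysis over codes [19].

Section 2 constructs the kernel and proves Theorem 1. Section 3 relates soft and hard alignments and proves Theorem 2. Section 4 discusses scope and limitations, and Section 5 concludes.

## 2 FROM CONTEXT TO KERNELS

### 2.1 Objects and Matching Cost

The *canvas* is a finite group $\Gamma$ of order $n\ge2$. A set $S\subseteq\Gamma\setminus\{1\}$ of *offsets* generates $\Gamma$, and each $s\in S$ has a weight $\alpha_s>0$. The *context graph* has an edge $(z,zs)$ of weight $\alpha_s$ for each $z\in\Gamma$ and $s\in S$. Let $\mathbf P_s$ be the permutation matrix with ones at the entries $(z,zs)$.

Features belong to a finite set $\mathcal F$ of strings of $q$ symbols, with distance
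$$c(f,f')=\sum_{b=1}^q a_b\,1_{\{f_b\ne f'_b\}},\qquad a_b>0.$$
This covers visual words and binary descriptors. It also covers every finite subset of $\ell_1$ or of Euclidean space [20], possibly with a large $q$, which affects only the running time. Choose $R\ge1$ so that all $\alpha_s$ and all nonzero values of $c$ lie in $[1/R,R]$, and put $L=\log_2(2nR)$.

An *object* is a map $X:\Gamma\to\mathcal F$. Sites without an interest point may carry a blank feature. The *translate* $X_x$ is defined by $X_x(v)=X(xv)$. Below, a prime on a matrix denotes transposition, and matrix norms and inner products are entrywise.

**Definition 1 (Soft matching cost).** For objects $X,Y$, let $\mathbf D_{x,y}=c(X(x),Y(y))$ and
$$E(\mathbf K)=\operatorname{Tr}(\mathbf K\mathbf D')+\frac12\sum_{s}\alpha_s\|\mathbf P_s\mathbf K-\mathbf K\mathbf P_s\|_1 .$$
The cost $A(X,Y)$ is the minimum of $E$ over doubly stochastic matrices.

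This is the linear programming form of graph matching [21], with a fidelity term added. If $\mathbf K$ is the 0/1 matrix of a map $\varphi:\Gamma\to\Gamma$, then
$$E(\mathbf K)=\sum_x\mathbf D_{x,\varphi(x)}+\sum_s\alpha_s\,\#\{x:\varphi(xs)\ne\varphi(x)s\}.\tag{2}$$
Up to an additive constant, (2) equals $\operatorname{Tr}(\mathbf K\mathbf D')-\sum_s\alpha_s\operatorname{Tr}(\mathbf K\mathbf P_s\mathbf K'\mathbf P_s')$. These are the fidelity and context terms of [1].

### 2.2 Nested Contexts

A *hierarchy* is a family of nonempty subsets of $\Gamma$, called clusters, any two of which are nested or disjoint. It contains $\Gamma$ and all singletons, so it forms a rooted tree. Each cluster $C$ has a chosen center $z_C\in C$.

For $C\neq\Gamma$, let $\hat C$ be its parent, and let $w_C$ be the total weight of the edges with exactly one end in $C$. Since the context graph is connected, $w_C\ge1/R$.

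The next lemma is Räcke's [15]. We recall the argument because we also need a bound on the number of levels.

**Lemma 1.** *There are numbers $1\le H,\sigma=O(L)$ and a random hierarchy with at most $H$ levels such that, for every pseudometric $\delta$ on $\Gamma$,*
$$\mathbb E\sum_{C\ne\Gamma}w_C\,\delta(z_C,z_{\hat C})\le\sigma\|\delta\|,\qquad\text{where }\ \|\delta\|=\sum_{z,s}\alpha_s\,\delta(z,zs).\tag{3}$$

*Proof:* We use the following theorem from [14]. A metric on $n$ points whose nonzero distances are within a ratio $\Phi$ admits a random hierarchy with $O(\log 2\Phi)$ levels such that, for all $u,v$,
$$\mathbb E\sum_{C:\,|C\cap\{u,v\}|=1}\operatorname{diam}\hat C\le O(\log n)\operatorname{dist}(u,v)\qquad(u\ne v).$$

Suppose $\|\delta\|\le1$. Summing along a path gives $\delta\le R$. Add $1/(n^2R)$ to all distances between distinct points. The resulting metric $\delta'$ has $\|\delta'\|\le2$ and $\Phi\le2n^2R^2$.

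Apply the theorem to $\delta'$ and sum over the weighted edges. This gives a hierarchy with $O(L)$ levels for which $\sum_Cw_C\,\delta(z_C,z_{\hat C})=O(\log n)$, whatever the centers.

This sum is linear in $\delta$. The pseudometrics with $\|\delta\|\le1$ form a compact convex set, and there are finitely many hierarchies. The minimax theorem therefore gives one distribution that works for all such $\delta$. Scaling gives (3). ∎

### 2.3 The Context-Dependent Recursion

Fix a hierarchy and objects $X,Y$. We define functions of $(x,y)\in\Gamma^2$ from the leaves upward. Sums over $B$ run over the children of $C$.
$$u_{\{v\}}(x,y)=c(X(xv),Y(yv)),\qquad u_C=\sum_B t_B,\qquad t_B=w_B\big(1-e^{-u_B/w_B}\big).\tag{4}$$
Note that $0\le t_B\le\min(w_B,u_B)$.

To recognize the recursion of [1], set $\mathbf K_C(x,y)=\exp\big(-u_C(xz_C^{-1},yz_C^{-1})/w_C\big)$. For a non-singleton $C\ne\Gamma$, (4) reads
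$$\mathbf K_C=\exp\Big\{\sum_B\frac{w_B}{w_C}\big(\mathbf P_{s_B}\mathbf K_B\mathbf P_{s_B}'-1\big)\Big\},\qquad s_B=z_C^{-1}z_B,$$
where the exponential and the subtraction of 1 act entrywise.

We combine all clusters into one cost and one linear assignment problem:
$$\rho(x,y)=\frac1n\sum_Cu_C(xz_C^{-1},yz_C^{-1}),\qquad W(X,Y)=\min_{\pi}\sum_x\rho(x,\pi(x)),$$
where $\pi$ ranges over the permutations of $\Gamma$.

### 2.4 Reduction to Linear Assignment

**Proposition 1.** *Every hierarchy with at most $H$ levels satisfies $A\le2HW$. The random hierarchy of Lemma 1 satisfies $\mathbb E\,W\le H\sigma A$.*

The optimal $\pi$ in $W$ may break every edge, so it cannot serve as the alignment. We prove the first inequality by duality.

*Proof of the first inequality:* Linear programming duality provides multipliers $g:\Gamma\to\mathbb R$ for the column constraints such that
$$A=\min_{\mathbf K\text{ row-stochastic}}\Big[E(\mathbf K)+\sum_{x,y}\mathbf K_{x,y}\,g(y)\Big]-\sum_yg(y).\tag{5}$$
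For $U\subseteq\Gamma$ and any object $Z$, define
$$F(U,Z)=\min_{\varphi:U\to\Gamma}\Big[\sum_{v\in U}\big(c(Z(v),Y(\varphi(v)))+g(\varphi(v))\big)+\sum_{v,s:\ v,vs\in U}\alpha_s1_{\{\varphi(vs)\ne\varphi(v)s\}}\Big].$$
By (2) and (5), $F(\Gamma,X)\ge A+\sum_yg(y)$. The identity map gives $F(\Gamma,Y)\le\sum_yg(y)$. Hence
$$A\le F(\Gamma,X)-F(\Gamma,Y).\tag{6}$$

Three properties follow from the definition of $F$.

- **(a)** If $U$ is partitioned into sets $U_j$, then $F(U,Z)-\sum_jF(U_j,Z)$ lies between 0 and the total weight of the edges joining different parts.
- **(b)** $|F(U,Z)-F(U,Z')|\le\sum_{v\in U}c(Z(v),Z'(v))$.
- **(c)** $F(\Gamma,Z_x)=F(\Gamma,Z)$, since left multiplication preserves the context graph and its offsets.

Put $G_C(Z)=F(C,Z)-\sum_BF(B,Z)$, where the sum is empty for a leaf. These terms telescope:
$$\sum_CG_C(Z)=F(\Gamma,Z).$$

**Lemma 2.** *For every cluster $C$ and all $x,y$, we have $|G_C(X_x)-G_C(Y_y)|\le2H\,u_C(x,y)$.*

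*Proof of Lemma 2:* For a leaf this follows from (b), so assume that $C$ has children. Write $c_v=c(X(xv),Y(yv))$. For clusters $Q\ne\Gamma$, define
$$h_{\{v\}}=\min(w_{\{v\}},c_v),\qquad h_Q=\min\Big(w_Q,\sum_{Q'\text{ child of }Q}h_{Q'}\Big).$$

Unfolding these minima gives a family $\mathcal A$ of disjoint clusters strictly below $C$ such that
$$\sum_Bh_B=\omega+\sum_{v\in U}c_v,\qquad\text{where }\ \omega=\sum_{Q\in\mathcal A}w_Q,\quad U=C\setminus\bigcup\mathcal A .$$
Each member of $\mathcal A$ lies within a single child of $C$. By (a), for any object $Z$ there are $e_1,e_2\in[0,\omega]$ with
$$F(C,Z)=F(U,Z)+\sum_{Q\in\mathcal A}F(Q,Z)+e_1,$$
$$\sum_BF(B,Z)=\sum_BF(B\cap U,Z)+\sum_{Q\in\mathcal A}F(Q,Z)+e_2.$$
The terms $F(Q,Z)$ cancel on subtraction. Thus $G_C(Z)$ is within $\omega$ of $F(U,Z)-\sum_BF(B\cap U,Z)$. Applying this to $Z=X_x$ and to $Z=Y_y$, and then using (b), we obtain
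$$|G_C(X_x)-G_C(Y_y)|\le2\omega+2\sum_{v\in U}c_v=2\sum_Bh_B.\tag{7}$$

Next we claim that $h_Q\le(j+1)\,t_Q$ whenever the subtree of $Q$ has at most $j$ levels. We may assume $h_Q>0$. For a leaf, $u_Q\ge h_Q$. For any other cluster, induction on the children gives $u_Q\ge h_Q/j$. Since $1-e^{-r}\ge r/(1+r)$ for $r\ge0$,
$$\frac1{t_Q}\le\frac1{w_Q}+\frac1{u_Q}\le\frac{j+1}{h_Q},$$
which proves the claim.

The subtrees of the children of $C$ have at most $H-1$ levels. Hence
$$\sum_Bh_B\le H\,u_C.\tag{8}$$
Together, (7) and (8) prove the lemma. ∎

Let $\pi$ be any permutation. For fixed $C$, both $xz_C^{-1}$ and $\pi(x)z_C^{-1}$ run over $\Gamma$ as $x$ does. By (c) and telescoping,
$$F(\Gamma,X)-F(\Gamma,Y)=\frac1n\sum_x\sum_C\Big[G_C\big(X_{xz_C^{-1}}\big)-G_C\big(Y_{\pi(x)z_C^{-1}}\big)\Big].$$
By Lemma 2 this is at most $2H\sum_x\rho(x,\pi(x))$. With (6), we get $A\le2HW$.

*Proof of the second inequality:* Let $\mathbf K$ attain $A$. Define
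$$\mathbf K^z_{x,y}=\mathbf K_{xz,yz},\qquad\delta(z,z')=\tfrac1n\|\mathbf K^z-\mathbf K^{z'}\|_1 .$$
Then $\delta$ is a left-invariant pseudometric, and $\|\delta\|=\sum_s\alpha_s\|\mathbf P_s\mathbf K-\mathbf K\mathbf P_s\|_1$.

Put $p_C=\frac1n\langle\mathbf K^{z_C},u_C\rangle$. Since $\mathbf K$ is a convex combination of permutation matrices,
$$W\le\langle\mathbf K,\rho\rangle=\sum_Cp_C.$$
For a leaf, $p_C=\frac1n\operatorname{Tr}(\mathbf K\mathbf D')$. For any other cluster, we use $0\le t_B\le\min(w_B,u_B)$ and the fact that the entries of $\mathbf K^{z_C}-\mathbf K^{z_B}$ sum to zero:
$$p_C=\frac1n\sum_B\langle\mathbf K^{z_C},t_B\rangle\le\sum_B\Big[p_B+\frac12w_B\,\delta(z_B,z_C)\Big].$$
Unfold this inequality and sum over $C$. Every cluster is contained in at most $H$ clusters, so
$$W\le H\Big[\operatorname{Tr}(\mathbf K\mathbf D')+\frac12\sum_{C\ne\Gamma}w_C\,\delta(z_C,z_{\hat C})\Big].$$
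Taking expectations and applying (3) gives $\mathbb E\,W\le H\sigma A$. ∎

### 2.5 The Positive Definite Kernel

A *mask* is a set $M\subseteq\Gamma\times\{1,\dots,q\}$. The *code* of site $x$ in object $X$ is the list of symbols $\big(X(xv)_b\big)_{(v,b)\in M}$.

**Proposition 2.** *For every hierarchy and every $\lambda>0$ there is a random mask, independent of the objects, under which site $x$ of $X$ and site $y$ of $Y$ have the same code with probability exactly $e^{-\lambda\rho(x,y)}$.*

*Proof:* Run the following process independently for each cluster $C$.

1. Set $N_C=\lambda/n$.
2. Descend through the subtree of $C$, setting $N_B=\operatorname{Poisson}(N_{\hat B}\,w_B)/w_B$, with independent draws.
3. At each leaf $\{v\}$ and for each $b$, independently add $(z_C^{-1}v,b)$ to the mask with probability $1-\exp(-a_bN_{\{v\}})$.

Evaluate the functions in (4) at $(xz_C^{-1},yz_C^{-1})$. We claim that, given $N_Q$, the entries produced below a cluster $Q$ reveal no difference between the two sites with probability $e^{-N_Qu_Q}$.

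At a leaf, this is the definition of $c$. At any other cluster, induction and the Poisson generating function give the probability
$$\prod_{B\text{ child of }Q}\mathbb E\big[e^{-N_Bu_B}\mid N_Q\big]=\prod_{B\text{ child of }Q}e^{-N_Qt_B}=e^{-N_Qu_Q}.$$
Taking $Q=C$ and multiplying over all runs gives $e^{-\lambda\rho(x,y)}$. ∎

*Proof of Theorem 1:* We first bound the range of $\rho$. Since $u_C\le|C|R$, we have $\rho\le HR$. If $u_C>0$, then $c_v\ge1/R$ for some $v\in C$, and so $h_Q\ge1/R$ for every cluster $Q\neq\Gamma$ containing $v$. By (8), or directly for a leaf, $u_C\ge1/(HR)$. Hence every nonzero value of $\rho$ is at least $1/(nHR)$.

Choose an integer $I=O(L)$ and a number $\tau=O(L)$ such that
$$\tau\ge\ln\big(100\,n^2(I+1)\big),\qquad 2^I>\tau nH^2R^2.$$
Put $\lambda_i=2^i/(HR)$ for $0\le i\le I$.

Draw the hierarchy of Lemma 1. Draw a mask $M_0$ from Proposition 2 with parameter $\lambda_0$. Obtain $M_i$ by adding to $M_{i-1}$ an independent mask with parameter $\lambda_{i-1}$. The masks are nested. Given the hierarchy, two codes agree under $M_i$ with probability $e^{-\lambda_i\rho}$.

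Let $n_i^X(\xi)$ count the sites of $X$ with code $\xi$ under $M_i$. Define
$$\kappa(X,Y)=4H\tau\sum_{i=0}^I\frac1{\lambda_i}\sum_\xi\min\big(n_i^X(\xi),n_i^Y(\xi)\big),\qquad\mathcal K=\mathbb E\,\kappa.\tag{9}$$

*Part 1.* Translating an object permutes its codes, which gives invariance. The inner sum in (9) is the inner product of the indicator vectors of the sets $\{(\xi,j):1\le j\le n_i^X(\xi)\}$ and $\{(\xi,j):1\le j\le n_i^Y(\xi)\}$. It is therefore positive semi-definite.

With positive probability, $M_I$ is the full mask. Objects that are not translates then share no code, so the Gram matrix of that inner sum is $n$ times the identity. This gives strict positive definiteness.

*Part 2.* Let $m_i=n-\sum_\xi\min(n_i^X(\xi),n_i^Y(\xi))$. Then
$$\Delta_\kappa=8H\tau\sum_i\frac{m_i}{\lambda_i}.$$

For the upper bound, fix the hierarchy and an optimal $\pi$ in $W$. The number $m_i$ is at most the number of pairs $(x,\pi(x))$ with different codes, and the mean of that number is at most $\lambda_iW$. Proposition 1 then gives
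$$\Delta_{\mathcal K}\le8H^2\tau\sigma(I+1)A=O(L^5)A.$$

For the lower bound, call the masks *good* if, for every $i$, each pair $(x,y)$ with equal codes under $M_i$ has $\rho(x,y)\le\tau/\lambda_i$. By a union bound, the masks are good with probability at least $0.99$.

Suppose they are good. For $i=I,I-1,\dots,0$, match as many of the remaining sites with equal codes as possible. Because the masks are nested, exactly $m_i$ sites of $X$ remain after step $i$. The costs are as follows.

- Pairs matched at step $I$ have $\rho=0$, because $\tau/\lambda_I<1/(nHR)$.
- At most $m_{i+1}$ pairs are matched at step $i<I$, each with $\rho\le2\tau/\lambda_{i+1}$.
- The last $m_0$ sites are matched arbitrarily, each with $\rho\le1/\lambda_0$.

Thus $W\le2\tau\sum_im_i/\lambda_i$, and Proposition 1 gives $\Delta_\kappa\ge4HW\ge2A$. Since $\Delta_\kappa\ge0$ always, we conclude that $\Delta_{\mathcal K}\ge A$.

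*Part 3.* Use one draw of $\kappa$, and write symbols as integers. Replace the code of $x$ under $M_i$ by the fingerprint
$$\sum_{(v,b)\in M_i}r_{v,b}\,X(xv)_b,$$
where the $r_{v,b}$ are independent and uniform in $\{1,\dots,100n^2(I+1)\}$. The kernel remains an invariant sum of histogram intersections, so it remains positive semi-definite.

Two different codes collide with probability at most $1/(100n^2(I+1))$. With probability at least $0.99$, no such collision occurs between $X$ and $Y$, and $\Delta_\kappa(X,Y)$ is then unchanged. The masks are good with probability at least $0.99$. Markov's inequality gives $\Delta_\kappa\le20\Delta_{\mathcal K}$ with probability at least $0.95$. Hence (1) holds with probability at least $0.9$.

For each $i$, the $n$ fingerprints of an object form a sum of $q$ convolutions on $\Gamma$. On an abelian group each convolution takes $O(n\log n)$ operations by the fast Fourier transform. We store the $I+1$ lists in sorted order and evaluate the kernel by merging them. ∎

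## 3 HARD ALIGNMENTS AND A LOWER BOUND

### 3.1 Hard Alignments

The soft cost can be interpreted in terms of ordinary maps and their energy (2), which we denote by $E(\varphi)$. By convexity, a random map that uses each site of $Y$ once on average has mean energy at least $A$. The rounding scheme of [18] gives a converse.

**Proposition 3.** *Some random map uses each site of $Y$ once on average and has mean energy at most $2A$. Some fixed map uses each site $O(\log n)$ times and has energy at most $4A$.*

*Proof:* Let $\mathbf K$ attain $A$. Draw independent uniform pairs $(\gamma_j,\theta_j)\in\Gamma\times[0,1]$. Site $x$ *accepts* trial $j$ if $\theta_j<\mathbf K_{x,\gamma_jx}$. Set $\varphi(x)=\gamma_jx$ for the first trial that $x$ accepts. Then $\Pr[\varphi(x)=y]=\mathbf K_{x,y}$.

The edge $(x,xs)$ is preserved if the first trial accepted by either end is accepted by both. This fails with probability
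$$\frac{\sum_y|\mathbf K_{x,y}-\mathbf K_{xs,ys}|}{\sum_y\max(\mathbf K_{x,y},\mathbf K_{xs,ys})}\le\sum_y|\mathbf K_{x,y}-\mathbf K_{xs,ys}|.$$
Hence $\mathbb E\,E(\varphi)\le2A$, and $E(\varphi)\le4A$ with probability at least $1/2$.

Each site accepts a trial with probability $1/n$. So all sites are mapped within $\lceil n\ln 8n\rceil$ trials, with probability at least $7/8$. A trial can send only the site $\gamma_j^{-1}y$ to $y$, and that site accepts with probability $1/n$. By Chernoff's bound, these trials send $O(\log n)$ sites to every $y$ with probability at least $7/8$. The three events therefore have a common outcome. ∎

Consequently, a bijection of energy $e$ forces $\Delta_{\mathcal K}\le O(L^5)\,e$. In the other direction, there is always an $O(\log n)$-to-one alignment of energy at most $4\Delta_{\mathcal K}$.

### 3.2 A Logarithmic Loss Is Necessary

*Proof of Theorem 2:* We adapt the argument of [19]. Let $m$ be the largest power of two not exceeding $\log_2\ell$. The Gilbert–Varshamov bound gives a linear code $\mathcal C\subset\mathbb F_2^m$ of dimension $m/4$ whose dual has minimum distance at least $m/30$.

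Divide the canvas into square blocks of side $m^2$, and divide each block into tiles of side $m$. Assign codewords to blocks so that each codeword is used equally often. This is possible because the number of blocks is a power of two exceeding $2^{m/4}$.

For $a\in\mathbb F_2^m$, define an object $X^a$ with two symbols per site, both of weight 1.

- The first symbol is the position of the site modulo $m$.
- The second is a bit. In a block with codeword $w$, the bottom row of every tile spells $a+w$. All other bits are zero.

Put $\epsilon=n/m^2$. If $a'$ differs from $a$ in one bit, the identity map gives $A(X^a,X^{a'})\le\epsilon$. If $w\in\mathcal C$, permuting the blocks gives $A(X^a,X^{a+w})\le2\epsilon$.

Now suppose that $a+b$ is at Hamming distance at least $m/8$ from $\mathcal C$. We claim that
$$A(X^a,X^b)\ge\epsilon m/16.\tag{10}$$

Let $V$ be the set of bottom-left corners of tiles, so that $|V|=\epsilon$. For $x\in V$ and any $y$,
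$$\sum_{i=0}^{m-1}\min\big(1,\mathbf D_{x+(i,0),\,y+(i,0)}\big)\ge m/8.$$
Indeed, if $y\notin V$ then all position symbols disagree, and if $y\in V$ then the two words differ in at least $m/8$ bits.

Let $\mathbf K$ be optimal, and let $\bar{\mathbf K}$ be the mean of $\mathbf K^z$ over $z\in\{0,\dots,m-1\}^2$. Multiply the last inequality by $\bar{\mathbf K}_{x,y}$ and sum over $x\in V$ and all $y$. Writing $\|\cdot\|_V$ for the $\ell_1$ norm over the rows in $V$, we obtain
$$\frac{\epsilon m}8\le\operatorname{Tr}(\mathbf K\mathbf D')+\sum_i\big\|\bar{\mathbf K}-\mathbf K^{(i,0)}\big\|_V.$$

Join $(i,0)$ to $z$ by moving first vertically and then horizontally. When we sum over $i$ and average over $z$, every edge of the tile is used with total weight at most 1. By the triangle inequality, the last sum is therefore at most $\sum_s\|\mathbf P_s\mathbf K-\mathbf K\mathbf P_s\|_1$. So the right-hand side is at most $2A$, which proves (10).

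At most $2^{m/4}\,2^{0.55m}$ words lie within distance $m/8$ of $\mathcal C$. Hence (10) holds for at least half of all pairs $(a,b)$.

Write $\Delta_{\mathcal K}(X^a,X^b)=\|\Psi(a)-\Psi(b)\|^2$ for a Hilbert-valued map $\Psi$, with Fourier coefficients $\hat\Psi(\chi)$ on $\mathbb F_2^m$. Average the two upper bounds on $A$ over $a$, and over $w\in\mathcal C$ or the flipped bit respectively. Parseval's identity gives
$$2\sum_{\chi\notin\mathcal C^\perp}\|\hat\Psi(\chi)\|^2\le2T\epsilon,\qquad\frac4m\sum_\chi|\chi|\,\|\hat\Psi(\chi)\|^2\le T\epsilon.$$
Every nonzero $\chi\in\mathcal C^\perp$ has Hamming weight $|\chi|\ge m/30$. Therefore
$$\frac{\epsilon m}{32}\le\mathbb E_{a,b}\|\Psi(a)-\Psi(b)\|^2=2\sum_{\chi\ne0}\|\hat\Psi(\chi)\|^2\le17\,T\epsilon.$$
So $T\ge m/544=\Omega(\log n)$. ∎

## 4 DISCUSSION

**Invariance.** Take $\Gamma=(\mathbb Z/\ell)^2\rtimes\mathbb Z/4$. A site is then a position together with an orientation, and offsets are read in the frame of the site, as in [1]. The kernel is invariant under translations and quarter turns. Parts of an object may also move independently, at the price of the edges they break.

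**Context weight.** In [1] the context weight is tuned subject to a convergence condition. Here the geometry determines it. On $(\mathbb Z/2^J)^d$ with unit offsets of weight $\alpha$, use the dyadic cubes as clusters and their lowest corners as centers. A cube of side $2^j<2^J$ has $w_C=2d\alpha\,2^{j(d-1)}$, so the weight in the recursion is $w_B/w_C=2^{1-d}$. For images it equals $1/2$.

For a translation-invariant $\delta$, each level of this hierarchy contributes at most $2d\|\delta\|$ to the left side of (3). The proof uses only such $\delta$. This explicit hierarchy can therefore replace Lemma 1, with $\sigma=2dJ$.

**Runtime.** Definition 1 is a linear program over $n\times n$ matrices. On grids, Theorem 1 estimates its value in time nearly linear in the input size $qn$. The masks are drawn before any object is seen, so the kernel is inductive. The fast procedure returns the estimate only, and does not construct an alignment.

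**Limitations.** The two-sided bound concerns soft alignments. For bijections we prove only the statements of Section 3.1. Objects must share one canvas, each context cell consists of one offset, and blank sites take part in the context term.

Our kernel also differs from that of [1]. The recursion runs once up a hierarchy instead of converging to a fixed point, and sites are pooled by histogram intersection. The bounds are worst-case and asymptotic, and we report no experiments.

## 5 CONCLUSION

On every finite connected weighted Cayley graph, with an $\ell_1$-embeddable feature distance, one positive definite context-dependent kernel reproduces the optimal soft matching cost of all pairs of objects within a factor $O(\log^5(nR))$. On the planar periodic grid with polynomially bounded $R$, the worst-case price of positive definiteness is thus $(\log n)^{\Theta(1)}$. The exact exponent remains open. So do polylogarithmic two-sided bounds for bijections, and for constellations whose context graph varies with the object.
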